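# THE PRICE OF PRECISION IN LEARNED CARDINALITY ESTIMATION UNDER ARBITRARY QUERY DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A passive cardinality estimator predicts the selectivity of each query and then sees the true value. When the data is stable and well represented on a finite support S, the DUSS algorithm errs by more than ε at most $O(\varepsilon^{-3}\log|S|)$ times, however the queries drift. Standard multiplicative weights achieves $O(\varepsilon^{-2}\log|S|)$. We determine the optimal coefficient of $\log|S|$.

For boxes, balls and halfspaces in $\mathbb R^d$, small ε, and a known bound V on the total data drift, the optimal number of errors on worst-case supports is
$$\Theta\big((1+V)\min\{\sqrt d/\varepsilon,\ \varepsilon^{-2}\}\log|S|\big)$$
once $\log|S|$ exceeds a polynomial in $d/\varepsilon$. The lower bound already holds for $|S|\ge\varepsilon^{-4}$. For halfspaces in fixed dimension $d\ge2$ and stable data, we prove the bound $O(\varepsilon^{-2d/(d+1)}+\varepsilon^{-1}\log|S|)$ for every support, and show that it is tight on grids of side at least $\varepsilon^{-2}$. The lower bounds hold for randomized learners with exact feedback. The matching learners are not computationally efficient.

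## 1 INTRODUCTION

Query-driven cardinality estimators learn from past queries and their answers, without reading the table. Anonymous (n.d.), which we call *the DUSS paper*, gives such an estimator a guarantee under arbitrary query drift. Its algorithm reweights a finite support S. On stable data its *regret*, the number of predictions with error above ε, is $O(\varepsilon^{-3}\log|S|)$ (Theorem 4.2 there).

The factor $\log|S|$ is the precision of the data in bits. It does not appear in sample complexity bounds, but a drifting workload can exploit it by zooming in on a tuple. Known general methods pay for this precision once for every point of an ε-sample, or worse. We ask: *How many errors does one more bit of precision really cost?*

**Our contributions.**

1. For boxes, balls and halfspaces and small ε, we construct workloads that force $\Omega(\min\{\sqrt d/\varepsilon,\varepsilon^{-2}\})$ errors per bit, provided $|S|\ge\varepsilon^{-4}$. Total data drift V multiplies this by $1+V$ (Theorem 2.2).
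2. We give an inefficient learner that knows V and matches this bound, up to an additive term independent of S (Theorem 2.1).
3. For halfspaces in fixed dimension $d\ge2$ and stable data, we determine the additive term as well, up to a constant factor (Theorem 2.5).
4. The DUSS paper bounds the α-covering number of selectivity functions on m queries by $m^{O(\alpha^{-2}\log\alpha^{-1})}$ (Lemma 4.4 there). We show that the true exponent, as $m\to\infty$, is $\Theta(1/\alpha)$ for every infinite range space of finite VC-dimension (Theorem 2.4).
5. We show that DUSS itself can make $\Omega(\varepsilon^{-3}\log|S|)$ errors when $|S|\ge\varepsilon^{-4}$ and ε is small, even on a table with one tuple (Proposition 2.7).

**Related Work.** Multiplicative weights has regret $O(\varepsilon^{-2}\log|S|)$ for arbitrary linear queries (Hardt & Rothblum, 2010). Shen et al. (2026) prove a tight $\Theta(\log|S|)$ bound on squared loss, which implies the same regret. Their lower bounds use binary search for intervals and Hadamard matrices for arbitrary subsets. Our construction combines these two ideas and adds an exact rounding step.

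Taking medians over all ε-samples (Roth & Roughgarden, 2010), with the optimal samples of Matoušek (1995), gives regret $O(\varepsilon^{-2d/(d+1)}\log|S|)$ for halfspaces. This is the best previous bound we know, and Theorem 2.5 replaces the product by a sum. Wei & Yi (2018) obtained an additive bound of this kind for the size of summaries for planar boxes. They pass to coordinate quantiles, which halfspaces and general ranges do not have. We credit other tools where they are used.

## 2 THE LEARNING MODEL

Let $\Sigma=(\mathsf X,\mathsf R)$ be a range space of VC-dimension at most v, where $v\ge1$. Let $\kappa\ge1$ be such that any $m\ge2$ ranges cut $\mathsf X$ into at most $m^\kappa$ *cells*, that is, classes of points lying in the same ranges. Such a κ exists whenever v is finite. For boxes, balls and halfspaces in $\mathbb R^d$, both v and κ are $O(d)$. Logarithms are binary, and $0<\varepsilon\le1/2$.

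### 2.1 Learning under query and data drift

The learner knows a finite support $S\subseteq\mathsf X$ with $|S|\ge2$. In round t it sees a range $R_t$, predicts $\hat s_t$, and then sees $s_t$. The round is a *mistake* if $|\hat s_t-s_t|>\varepsilon$. The *regret* is the number of mistakes.

A sequence is *V-admissible* if there are distributions $\mu_1,\mu_2,\dots$ on S with
$$\sum_t\mathrm{TV}(\mu_t,\mu_{t+1})\le V\qquad\text{and}\qquad|s_t-\mu_t(R_t)|\le\varepsilon/4\ \text{ for all }t.$$
It is *exact* if $s_t=\mu_t(R_t)$ for all t. The queries are unrestricted. The DUSS paper assumes a ρ-representative support and σ-stable data, and such sequences are 0-admissible when $\rho+\sigma\le\varepsilon/4$.

Let $\mathrm{Reg}(S,\varepsilon,V)$ be the least worst-case expected regret of any learner on V-admissible sequences. Our upper bounds use deterministic learners. Our lower bounds use random exact sequences that do not depend on the learner's predictions.

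**Our results.** The constants in the next three statements are absolute.

**Theorem 2.1.** *For every Σ, S, ε and $V\ge0$,*
$$\mathrm{Reg}(S,\varepsilon,V)=O\Big((1+V)\min\Big\{\frac{\sqrt v}{\varepsilon},\frac1{\varepsilon^2}\Big\}\log|S|+\Big(1+\frac V\varepsilon\Big)\frac{\kappa v^2}{\varepsilon^2}\log^2\frac v\varepsilon\Big).$$

**Theorem 2.2.** *Let $\mathsf R$ be the boxes, the balls or the halfspaces of $\mathbb R^d$, and let ε be below an absolute constant. For every integer $u\ge\varepsilon^{-4}$ there is a support of size u such that, for all $V\ge0$,*
$$\mathrm{Reg}(S,\varepsilon,V)=\Omega\big((1+V)\min\{\sqrt d/\varepsilon,\ \varepsilon^{-2}\}\log|S|\big).$$

**Corollary 2.3.** *In the setting of Theorem 2.2, if $\log u\ge d^3\varepsilon^{-2}\log^2(d/\varepsilon)$, then the maximum of $\mathrm{Reg}(S,\varepsilon,V)$ over supports of size u is $\Theta\big((1+V)\min\{\sqrt d/\varepsilon,\varepsilon^{-2}\}\log u\big)$.*

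### 2.2 Learning under stable data

Here $V=0$, and constants may depend on v, κ and d. Let $\mathcal M$ be the class of functions $R\mapsto\mu(R)$, where μ is a discrete distribution on $\mathsf X$. The *covering number* $N(\mathcal M,\alpha,m)$ is the number of members of $\mathcal M$ needed to approximate all of $\mathcal M$ within α on each of m given ranges, in the worst case over the ranges. For halfspaces in $\mathbb R^d$, write $p=2d/(d+1)$.

**Our results.**

**Theorem 2.4.** *Suppose Σ has finite VC-dimension and infinitely many distinct ranges. For $\alpha\le1/6$ and $m\ge1/\alpha$,*
$$\log\binom m{\lfloor1/(3\alpha)\rfloor}\le\log N(\mathcal M,\alpha,m)=O\big(\alpha^{-1}\log m+\alpha^{-2}\log\alpha^{-1}\big).$$
*For halfspaces in fixed dimension $d\ge2$, sufficiently small α and $m\ge\alpha^{-2}$,*
$$\log N(\mathcal M,\alpha,m)=\Theta(\alpha^{-p}+\alpha^{-1}\log m).$$

**Theorem 2.5.** *For halfspaces in fixed dimension $d\ge2$ and every support S,*
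$$\mathrm{Reg}(S,\varepsilon,0)=O(\varepsilon^{-p}+\varepsilon^{-1}\log|S|).$$
*For sufficiently small ε, this is tight on the grid $S=\{1,\dots,u\}^d$ whenever $u\ge\varepsilon^{-2}$.*

DUSS is *distribution-based*: it commits to a distribution on S before it sees the query. The learners behind Theorems 2.1 and 2.5 are not. For halfspaces this restriction costs little.

**Proposition 2.6.** *For halfspaces in fixed dimension $d\ge2$, every support S and $V=0$, a distribution-based learner has regret $O(\varepsilon^{-p}+\varepsilon^{-1}\log^2(1/\varepsilon)\log|S|)$.*

**Proposition 2.7.** *Let $\varepsilon\le1/4$ and $S=\{1,\dots,u\}$, and let the table consist of the tuple 1. For every window size, some sequence of prefix queries forces DUSS to make at least $\varepsilon^{-3}\ln(\varepsilon^3u/8)$ mistakes.*

The two propositions are proved in Appendices C and D.

## 3 AN ONLINE LEARNER WITH SMALL SAMPLES

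**Overview.** The learner aggregates experts. Each expert guesses a sample of the data and a table of selectivities. Only the sample costs $\log|S|$ bits per entry, so we keep it small and let the table do the rest.

**Weighted median.** Give each expert in a finite set $\mathcal E$ weight 1, and predict a weighted median of their predictions. After a mistake, halve the weight of every expert whose error exceeded ε. Otherwise do nothing. The following is the argument of Littlestone & Warmuth (1994).

**Lemma 3.1.** *If some expert errs on at most $M'$ of the learner's first M mistakes, then $M\log(4/3)\le M'+\log|\mathcal E|$.*

*Proof.* In each mistake, experts holding at least half of the weight err. Hence $2^{-M'}\le|\mathcal E|(3/4)^M$. ∎

**Corrected samples.** A plain sample needs $\varepsilon^{-2}$ points. We do better by using a learned classifier as a control variate.

**Lemma 3.2.** *There are $n=O(\min\{\sqrt v/\varepsilon,\varepsilon^{-2}\})$ and $f=O(\kappa v^2\varepsilon^{-2}\log^2(v/\varepsilon))$ with the following property. Each $X\in S^{4n}$ defines at most $2^f$ functions $\mathsf R\to\mathbb R$. For each distribution ν on S, one of them, $e_{X,\nu}$, can be selected so that for every range R,*
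$$\Pr_{X\sim\nu^{4n}}\big[\,|e_{X,\nu}(R)-\nu(R)|>5\varepsilon/8\,\big]\le1/40.$$

*Proof.* If $v>\varepsilon^{-2}$, take $n=\lceil40\varepsilon^{-2}\rceil$, use the sample frequency of R, and apply Chebyshev's inequality.

Otherwise split X into parts $X_1,\dots,X_4$ of size n. Fix a rule that maps each sample labelled by a range to a range consistent with the labels. Let $h_R$ be the set of points lying in at least two of the three ranges that the rule returns on $X_1,X_2,X_3$ labelled by R. Aden-Ali et al. (2024, Theorem 1.1) show that, for every such rule and an absolute constant $c_0$,
$$\mathbb E\,\nu(R\triangle h_R)\le c_0v/n.$$

Given X, Sauer's lemma shows that the rule returns at most $F=3(n+1)^v$ ranges as R varies. So there are at most $F^3$ sets $h_R$, and each is a union of some of the at most $F^\kappa$ cells of these ranges. A *table* τ is the uniform distribution on a list of $q=\lceil32\varepsilon^{-2}\ln(4F^3)\rceil$ cells. By Hoeffding's inequality and a union bound, some table satisfies $|\tau(h_R)-\nu(h_R)|\le\varepsilon/8$ for all R. Select it, and put
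$$e_{X,\nu}(R)=\tau(h_R)+\frac1n\sum_{x\in X_4}\big(1_R(x)-1_{h_R}(x)\big).$$

Given $X_1,X_2,X_3$, the average has mean $\nu(R)-\nu(h_R)$ and variance at most $\nu(R\triangle h_R)/n$. It therefore deviates from this mean by more than $\varepsilon/2$ with probability at most $4c_0v/(n\varepsilon)^2$. This is at most $1/40$ for $n=\lceil\sqrt{160c_0v}/\varepsilon\rceil$. There are at most $F^{\kappa q}$ tables, which gives f. ∎

**The experts.** Set
$$L=1+\lfloor8V/\varepsilon\rfloor,\qquad B=(4+12V)\,n\log|S|+L(4+4n+f),\qquad M=\lfloor5B\rfloor+1.$$
An expert specifies:

- a division of $\{1,\dots,M\}$ into at most L intervals, called *phases*;
- a sample in $S^{4n}$ for each phase, with at most $12nV$ changed entries in total between consecutive phases;
- for each phase, one of the functions defined by its sample.

When the learner has made $j-1$ mistakes, the expert predicts with the function of the phase containing j.

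## 4 ANALYSIS

### 4.1 The upper bound: proof of Theorem 2.1

We first count the experts. There are at most $\binom{M+L}L\le16^L(16/15)^M$ divisions and $|S|^{4n}$ initial samples. There are at most $2^{4nL}$ choices of the entries that change, $|S|^{12nV}$ choices of their new values, and $2^{fL}$ choices of functions. Hence $\log|\mathcal E|\le M/10+B$.

Suppose the learner makes M mistakes. Keep only these rounds and renumber them $1,\dots,M$. Their total drift is still at most V.

Start a new phase whenever $\mu_t$ is at total variation distance more than $\varepsilon/8$ from the first distribution of the current phase. This creates at most L phases. Their first distributions $\nu_1,\nu_2,\dots$ satisfy $\sum_j\mathrm{TV}(\nu_j,\nu_{j+1})\le V$.

Draw $4n$ independent Markov chains with marginals $\nu_1,\nu_2,\dots$, using a maximal coupling at each step. This gives a sample $X^j\sim\nu_j^{4n}$ for each phase j, and at most $4nV$ changes in expectation. In phase j use the function $e_{X^j,\nu_j}$. Since $5\varepsilon/8+\varepsilon/8+\varepsilon/4=\varepsilon$, it errs in any given round of that phase with probability at most $1/40$.

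By Markov's inequality, there are more than $12nV$ changes with probability at most $1/3$, and more than $M/10$ errors with probability at most $1/4$. So some expert errs at most $M/10$ times. Lemma 3.1 gives $M\log(4/3)\le M/5+B$. Hence $M\le5B$, a contradiction. The regret is thus at most $5B$, which is the claimed bound. ∎

### 4.2 The lower bound: proof of Theorem 2.2

We run many binary searches at once. A query probes about d hidden tuples, so its answer should fluctuate by about $\sqrt d$ tuple weights. The obstacle is that an exact answer also reveals low-order digits, which a learner can decode. We therefore add lighter tuples that cancel those digits, leaving exactly two possible answers.

**Lemma 4.1.** *There are absolute integers K and r, with r even, such that for every $T\ge1$ some $H\in\{\pm1\}^{T\times rT}$ has the following property. For every y with $\|y\|_\infty\le4K\sqrt T$ there is a sign vector σ with $\|H\sigma-y\|_\infty\le K\sqrt T$.*

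*Proof.* We use two known facts, with absolute constants K, $r_1$ and $c_1>0$.

- For any matrix H with T rows and entries in $[-1,1]$, and any z with $\|z\|_\infty\le1$, some sign vector σ satisfies $\|H(\sigma-z)\|_\infty\le K\sqrt T$ (Spencer, 1985; Lovász et al., 1986).
- For every T, some $G\in\{\pm1\}^{T\times r_1T}$ satisfies $\|G^\top a\|_1\ge c_1T\|a\|_2$ for all a. This is the embedding of $\ell_2$ into $\ell_1$ by a random sign matrix (Schechtman, 1981).

The second fact gives $\|G^\top a\|_1\ge c_1\sqrt T\|a\|_1$. Comparing support functions shows that $G[-1,1]^{r_1T}$ contains $[-c_1\sqrt T,c_1\sqrt T]^T$. Form H by repeating each column of G exactly $2\lceil2K/c_1\rceil$ times. Then $y=Hz$ for some z with $\|z\|_\infty\le1$, and the first fact rounds z. ∎

**Lemma 4.2.** *Let $C_0=4(r+K)$ and $T=4^I$. There is an integer matrix Φ with T rows such that:*

1. *The nonzero entries of column j are $\pm w_j$, with $w_j\ge1$, and $W:=2\sum_jw_j\le C_0T^{3/2}$.*
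2. *The columns can be coloured with at most $C_0T$ colours so that no row has two nonzero entries of the same colour.*
3. *Every $y\in\{\pm2T\}^T$ equals $\Phi\sigma$ exactly for some sign vector σ.*

*Proof.* For $i=0,\dots,I$, let *layer i* be $2^i$ times the block-diagonal matrix made of $T/4^i$ copies of the $4^i\times r4^i$ matrix from Lemma 4.1. A final layer gives each row $2K$ private columns with entry 1. Let Φ be all layers side by side.

We have $\sum_jw_j\le2rT^{3/2}+2KT$, which gives (1). Colour each column by its layer and its position within its block. This uses at most $\frac43rT+2K$ colours and gives (2).

For (3), choose the signs in layers $I,I-1,\dots,0$ in turn. By Lemma 4.1, layer i reduces the sup-norm of the residual from at most $K4^{i+1}$ to at most $K4^i$. Every row has an even number of nonzero entries in each layer, so the residual stays even. Each coordinate ends as an even integer in $[-K,K]$, which is a sum of $2K$ signs. The final layer removes it. ∎

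**The support.** Assume $d\ge C_0$ and $\varepsilon\le1/(2C_0)$. Let T be the largest power of 4 with $T\le\min\{d/C_0,(2C_0\varepsilon)^{-2}\}$, and let $g=\lfloor1/(2C_0\varepsilon\sqrt T)\rfloor\ge1$.

Take g copies of Φ. For column j of each copy create two *tokens*, each of mass $w_j/(gW)$. The total mass is 1, and there are at most $gW\le\varepsilon^{-3}$ tokens.

Identify colours with coordinate axes. Give each token its own segment of $2^\ell$ consecutive positive integer points on the axis of its colour, where $\ell=\lfloor\log(\varepsilon^3u)\rfloor=\Omega(\log u)$. Let S consist of these points, padded to size u with further such points.

Any choice of a prefix $\{1,\dots,a_i\}$ on each axis i is cut out of S by a range. One can use the box $\prod_i[0,a_i+\frac12]$, or the halfspace $\sum_ix_i/(a_i+\frac12)\le1$. No point of S lies on the boundary of this halfspace, so a large ball works too.

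**The workload.** Each token has a current interval, initially its segment. There are ℓ levels, and each level halves every interval.

In each level and for each copy, draw $y\in\{\pm2T\}^T$ uniformly and independently, and choose σ with $\Phi\sigma=y$. If $\sigma_j=1$, the first token of column j keeps the lower half of its interval and the second keeps the upper half. If $\sigma_j=-1$, the roles are reversed. After the last level each token occupies one point, and these points define the fixed data distribution.

In each level we ask one query for each row t of each copy. It *probes* the first token of column j if $\Phi_{tj}>0$, and the second if $\Phi_{tj}<0$. By (2), it probes at most one token per axis. On that axis its prefix ends at the middle of the interval that the token had at the start of the level. On the remaining axes the prefix is empty.

The segment of an unprobed token lies entirely inside or entirely outside the query. The probed token of column j contributes $(w_j+\Phi_{tj}\sigma_j)/(2gW)$. So the exact answer is
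$$b_t+\frac{y_t}{2gW}=b_t\pm\frac T{gW},$$
where $b_t$ is not random and $T/(gW)\ge2\varepsilon$.

The sign is uniform and independent of everything the learner has seen, including the current query. Every prediction is therefore a mistake with probability at least $1/2$. The expected regret is at least
$$gT\ell/2=\Omega\big(\min\{\sqrt d/\varepsilon,\varepsilon^{-2}\}\log u\big).$$

**Small dimension.** If $d<C_0$, place $g=\lfloor1/(4\varepsilon)\rfloor$ tokens of mass $1/g$ on one axis. In each level, move them to independent random halves and probe them one at a time. The two possible answers differ by at least $4\varepsilon$, so the expected regret is at least $g\ell/2$.

**Data drift.** Repeat the construction independently $1+\lfloor V\rfloor$ times. Each switch costs at most 1 in total variation. A switch can be made as gradual as desired by interpolating while asking queries that miss S. ∎

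### 4.3 Stable data: proofs of Theorems 2.4 and 2.5

Let $H(\alpha,m)$ be the number of bits needed, in the worst case over families of at most m ranges, to describe any distribution's selectivities on the family within α. The decoder knows the family. Then
$$H(\alpha,m)-1\le\log N(\mathcal M,\alpha,m)\le H(\alpha/2,m).$$
Every distribution has an α-sample of size $O(\alpha^{-2})$ (Li et al., 2001). Naming the cells of its points gives
$$H(\alpha,m)=O(\alpha^{-2}\log m).\tag{1}$$

The next lemma takes the place of coordinate quantiles. It uses iterative reweighting in the manner of Clarkson (1995), with a very large multiplier.

**Lemma 4.3.** *If $0<\beta\le1$ and $m\ge(30/\beta)^{4v}$, then $H(\alpha+\beta,m)\le H(\alpha,\sqrt m)+O(\beta^{-1}\log m)$.*

*Proof.* Fix the ranges, and view the data μ as a distribution on their cells. Let $\lambda=m^{1/(4v)}\ge30$. Give every cell weight $w(x)=1$, and let ν denote the normalized weights. While two ranges of the family satisfy
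$$\nu(R\triangle R')\le\beta/\lambda\quad\text{and}\quad\mu(R\triangle R')>\beta,$$
record the pair and multiply the weights in $R\triangle R'$ by λ.

Each step multiplies the total weight by at most $1+\beta$. After T steps,
$$T\beta\ln\lambda\le\sum_x\mu(x)\ln w(x)\le\ln\sum_xw(x)\le\kappa\ln m+T\beta.$$
Since $\ln\lambda\ge2$, this gives $T\le8\kappa v/\beta$. So the record has $O(\beta^{-1}\log m)$ bits, and it determines the final ν.

The decoder now picks a maximal subfamily whose pairwise distances $\nu(R\triangle R')$ exceed $\beta/\lambda$. By the packing bound of Haussler (1995), it has at most $(30\lambda/\beta)^v\le\sqrt m$ members. Every range is within $\beta/\lambda$ of a member under ν. Because the process stopped, it is within β of that member under μ. It remains to describe μ on the subfamily within α. ∎

Apply the lemma repeatedly, with $\beta_j=\alpha/(4j^2)$ and $m_j=m^{2^{1-j}}$ for $j=1,2,\dots$. Stop at the first j for which its hypothesis fails. We have $\sum_j\beta_j<\alpha/2$ and $\sum_j\beta_j^{-1}\log m_j=O(\alpha^{-1}\log m)$.

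If we stop at $j\le1/\alpha$, then $m_j\le(120/\alpha^3)^{4v}$. If we stop later, (1) gives $H(\alpha/2,m_j)=O(\alpha^{-2}2^{-1/\alpha}\log m)=O(\log m)$. In both cases,
$$H(\alpha,m)\le H\big(\alpha/2,(120/\alpha^3)^{4v}\big)+O(\alpha^{-1}\log m).\tag{2}$$

**Lemma 4.4.** *For halfspaces in fixed dimension $d\ge2$ and any constant c, $H(\alpha,\alpha^{-c})=O(\alpha^{-p})$ for $\alpha\le1/2$.*

**Lemma 4.5.** *For halfspaces in fixed dimension $d\ge2$ and sufficiently small ε, there is a fixed sequence of at most $\varepsilon^{-2}$ queries, and a random distribution on a grid of side at most $\varepsilon^{-2}$, on which every learner has expected regret $\Omega(\varepsilon^{-p})$ under exact feedback.*

These lemmas are proved in Appendices A and B.

*Proof of Theorem 2.4.* The upper bounds follow from (2), combined with (1) or with Lemma 4.4.

For the general lower bound, note that a 0/1 matrix of rank k has at most $2^k$ distinct rows. So the incidence matrix of Σ has a nonsingular $m\times m$ submatrix. Let $k=\lfloor1/(3\alpha)\rfloor$. Different k-subsets of the submatrix's points have different count vectors on its ranges. Their uniform distributions therefore differ by at least $1/k>2\alpha$ on some range. This gives the bound $\binom mk$, whose logarithm is $\Omega(\alpha^{-1}\log m)$ when $m\ge\alpha^{-2}$.

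For halfspaces, use an α-cover on the queries of Lemma 4.5, with $\varepsilon=\alpha$, as the experts in Lemma 3.1. This shows that the cover has size $2^{\Omega(\alpha^{-p})}$. ∎

*Proof of Theorem 2.5.* Halfspaces have $O(|S|^d)$ traces on S. By (2) and Lemma 4.4, the distributions on S have an $(\varepsilon/2)$-cover on these traces of log-size $O(\varepsilon^{-p}+\varepsilon^{-1}\log|S|)$. One member of the cover never errs, so Lemma 3.1 gives the upper bound.

On the grid, Lemma 4.5 gives $\Omega(\varepsilon^{-p})$. The small-dimension construction of Section 4.2, run on one grid line with $\ell=\lfloor\log(u/g)\rfloor$, gives $\Omega(\varepsilon^{-1}\log u)$. ∎

## 5 SUMMARY

For stable data and the standard geometric ranges, the coefficient $\varepsilon^{-3}$ of $\log|S|$ in the DUSS guarantee can be lowered to $\min\{\sqrt d/\varepsilon,\varepsilon^{-2}\}$, at the cost of a term independent of S. It cannot be lowered further. Proposition 2.7 shows that the improvement requires a different algorithm.

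We do not know whether time polynomial in $|S|$ and $1/\varepsilon$ suffices. We also do not claim that the additive term in Theorem 2.1 is optimal. Our results concern regret, and we do not address the tracking objective of the DUSS paper.

## REFERENCES

I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, and N. Zhivotovskiy. Majority-of-three: The simplest optimal learner? *COLT*, 2024.

R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 1990.

Anonymous. Learned cardinality estimation under query and data distribution drift. Manuscript under review, n.d.

N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.

B. Chazelle and J. Friedman. A deterministic view of random sampling and its use in geometry. *Combinatorica*, 1990.

B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, 1989.

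K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

E. Ezra. A size-sensitive discrepancy bound for set systems of bounded primal shatter dimension. *SIAM J. Comput.*, 2016.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 1997.

M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.*, 2001.

N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Inf. Comput.*, 1994.

L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 1986.

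S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 2015.

J. Matoušek. Cutting hyperplane arrangements. *Discrete Comput. Geom.*, 1991.

J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.*, 1995.

J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

A. Roth and T. Roughgarden. Interactive privacy via the median mechanism. *STOC*, 2010.

G. Schechtman. Random embeddings of Euclidean spaces in sequence spaces. *Israel J. Math.*, 1981.

F. Shen, D. Panigrahi, and S. Roy. Selectivity estimation for linear queries via online learning. arXiv:2607.02895, 2026.

Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 1967.

J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.*, 1985.

Z. Wei and K. Yi. Tight space bounds for two-dimensional approximate range counting. *ACM Trans. Algorithms*, 2018.

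## A PROOF OF LEMMA 4.4

An optimal α-sample has $O(\alpha^{-p})$ points. We must describe its selectivities with $O(1)$ bits per point. We replace the points by proxies that are cheap to describe, keep half of the resulting corrections, and repeat.

Fix $m\ge2$ halfspaces and a set P with one point from each cell, so that $|P|\le m^\kappa$. Shift the hyperplanes slightly so that they avoid P, without changing their traces on P. We use four known results.

- **Cuttings** (Chazelle & Friedman, 1990; Matoušek, 1991). For any weights on the halfspaces and any $r\ge1$, the set P can be partitioned into at most $c_dr^d$ classes, each split by halfspaces carrying at most a $1/r$ fraction of the weight.
- **Packing** (Matoušek, 1999, Lemma 5.14). On a multiset of n points, a family of halfspace traces with pairwise symmetric differences of size at least δ, where $0<\delta\le n$, has $O((n/\delta)^d)$ members.
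- **Partial colouring** (Lovett & Meka, 2015). Let $z\in[-1,1]^n$, $a_j\in\mathbb R^n$ and $c_j\ge0$, with $\sum_je^{-c_j^2/16}\le n/16$. Then some $z'\in[-1,1]^n$ has at least half of its coordinates equal to ±1 and satisfies $|\langle z'-z,a_j\rangle|\le c_j\|a_j\|_2$ for all j. This form follows from theirs by compactness.
- **Samples** (Matoušek, 1995). For every k, every distribution has an $O(k^{-1/p})$-sample for halfspaces that is a multiset of at most k points of its support.

The first lemma is a compressed form of the reweighting of Chazelle & Welzl (1989).

**Lemma A.1.** *Let $r\ge1$, $s=\max\{2,\lceil c_dr^d\rceil\}$ and $b=\lceil\log s\rceil$. Given at most n points $x_i\in P$, one can choose proxies $y_i\in P$ such that:*

- *each halfspace separates at most $2n/r+b\log m$ pairs $(x_i,y_i)$;*
- *the multiset of proxies can be described with $O(n\log(2+s/n)+b^2)$ bits.*

*Proof.* First send the number of points. We assign the points to classes in batches. Let $\mathrm{cr}(R)$ count the points already assigned whose class is split by R. Before each batch, choose a cutting for the weights $2^{\mathrm{cr}(R)/b}$ by a fixed rule, and number its classes from 1 to at most s. The decoder can compute this cutting from the earlier classes. The proxy of a point is the first point of its class.

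Suppose $n'\ge b$ points remain. Sort them by class number, and form $\lfloor n'/b\rfloor$ disjoint runs of b consecutive points. In some run, the class numbers differ by at most $2sb/n'$. Take this run as the batch. Its classes have at most
$$s\binom{\lfloor2sb/n'\rfloor+b}b\le\big(2e(1+2s/n')\big)^b$$
possible descriptions. When fewer than b points remain, they form a last batch, which costs at most $b^2$ bits. The total length is
$$O\Big(b^2+\sum_{j\le n}\log\big(2e(1+2s/j)\big)\Big)=O\big(b^2+n\log(2+s/n)\big).$$

We have $2^{j/b}\le1+j/b$ for $0\le j\le b$. So a batch of $b'\le b$ points multiplies the total weight by at most $1+b'/(br)$. At the end, $2^{\mathrm{cr}(R)/b}\le me^{n/(br)}$ for every R. A halfspace can separate a pair only if it splits the pair's class, which gives the first claim. ∎

The second lemma is a size-sensitive version of the chaining argument of Matoušek (1995); see also Ezra (2016).

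**Lemma A.2.** *Suppose each halfspace separates at most t of n pairs $(x_i,y_i)$, where $t\ge1$. Then there are signs $\chi_i$ such that, for every R,*
$$\Big|\sum_i\chi_i\big(1_R(x_i)-1_R(y_i)\big)\Big|=O\big((tn^{1-1/d})^{1/4}\big).$$

*Proof.* Start from the zero colouring, and suppose $n'$ coordinates are not yet ±1. Let $\mathcal A$ be the set of vectors $(1_R(x_i)-1_R(y_i))_i$ restricted to these coordinates. For a large constant A, put $\delta_j=An'^{\,1-1/d}2^{-j}$, and assume $n'\ge A^d$.

Let $\mathcal A_j\subseteq\mathcal A$ be a maximal subset with pairwise Hamming distances at least $\delta_j$. Packing on the $2n'$ points gives $|\mathcal A_j|\le2^{jd}n'/32$ if A is large enough. Stop at the first j with $\delta_j\le1$, where $\mathcal A_j=\mathcal A$.

For $j\ge1$, link each $a\in\mathcal A_j$ to a nearest $a'\in\mathcal A_{j-1}$. Then
$$\|a-a'\|_2\le2\min\{\sqrt t,\sqrt{\delta_{j-1}}\}\le2(t\delta_{j-1})^{1/4}.$$
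Apply partial colouring with parameter 0 for the members of $\mathcal A_0$, and parameter $4\sqrt{(d+1)j\ln2}$ for the links $a-a'$ at level j. Its hypothesis holds because $\frac{n'}{32}\big(1+\sum_{j\ge1}2^{-j}\big)\le n'/16$.

Each vector of $\mathcal A$ is a member of $\mathcal A_0$ plus one link per level. So its signed sum changes by
$$O\Big(\sum_j\sqrt j\,(t\delta_{j-1})^{1/4}\Big)=O\big((tn'^{\,1-1/d})^{1/4}\big).$$
Each step at least halves $n'$, so these bounds sum geometrically. Round the last $O(1)$ coordinates arbitrarily. ∎

*Proof of Lemma 4.4.* It suffices to achieve error $O(k^{-1/p})$ with $O(k)$ bits, for large k with $\log m=O(\log k)$. We then take k to be a large constant times $\alpha^{-p}$.

Take an $O(k^{-1/p})$-sample $(x_i)_{i\in I_0}$ in P. By repeating it we may assume $k/2\le|I_0|\le k$. Let $J=\lceil\log\log k\rceil$.

For $j=0,\dots,J-1$ we have a set $I_j$ with $|I_j|\le k2^{-j}$. Apply Lemma A.1 to $(x_i)_{i\in I_j}$ with $n=\lfloor k2^{-j}\rfloor$ and $r=k^{1/d}2^{7j}$, obtaining proxies $y^j_i$. The number of pairs separated by any halfspace is at most
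$$2k^{1-1/d}2^{-8j}+O(\log^2k)=O(k^{1-1/d}2^{-8j}),$$
because $2^{8j}\le\log^8k$ and $d\ge2$. Colour the pairs by Lemma A.2, and let $I_{j+1}$ be the smaller colour class.

For a halfspace R, let $X_j$ count the points $x_i\in R$ with $i\in I_j$. Let $Y_j$ and $Y_j'$ count the proxies $y_i^j\in R$ with $i\in I_j$ and with $i\in I_{j+1}$, respectively. Lemma A.2 gives
$$|(X_j-Y_j)-2(X_{j+1}-Y'_j)|=O(k^{1-1/p}4^{-j}).$$
Multiplying by $2^j$ and summing over j,
$$X_0=\sum_{j<J}2^j(Y_j-2Y_j')+2^JX_J+O(k^{1-1/p}).$$
After division by $|I_0|$, the error is $O(k^{-1/p})$.

We send $|I_0|$ and, for each j, the multiset of proxies with one further bit per proxy marking membership in $I_{j+1}$. Level j costs $O((j+1)k2^{-j}+\log^2k)$ bits. Finally we list the points indexed by $I_J$, at a cost of $O(k2^{-J}\log|P|)=O(k)$ bits. The total is $O(k)$. ∎

## B PROOF OF LEMMA 4.5

Let $z_1,\dots,z_k$ be the points of $\{1,\dots,q\}^d$, so $k=q^d$. Let $F=\{x\in\mathbb R^k:\sum_ix_i=0\}$, and let $a_R$ be the incidence vector of a halfspace R. We first derive a form of the inequality of Alexander (1990).

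Choose $R=\{z:\langle\theta,z\rangle\le b\}$ with θ uniform on the unit sphere and b uniform in $[-q\sqrt d,q\sqrt d]$. It separates $z_i$ from $z_j$ with probability $c\|z_i-z_j\|/q$, where $c=c(d)>0$. We use the identity $\|z\|=\pi^{-1/2}\int_0^\infty(1-e^{-s^2\|z\|^2})s^{-2}\,ds$. For $x\in F$ it gives
$$\mathbb E\langle a_R,x\rangle^2=-\frac c{2q}\sum_{i,j}x_ix_j\|z_i-z_j\|=\frac c{2q\sqrt\pi}\int_0^\infty\sum_{i,j}x_ix_je^{-s^2\|z_i-z_j\|^2}\frac{ds}{s^2}.$$
The Gaussian kernel is positive semidefinite. For s above a constant depending on d, its off-diagonal row sums are at most $1/2$. Hence $\mathbb E\langle a_R,x\rangle^2=\Omega(\|x\|_2^2/q)$.

Sum this over an orthonormal basis of a subspace $U\subseteq F$ of dimension at least $k/2$. It follows that some $a_R$ has a projection onto U of squared length $\Omega(k^{1-1/d})$. Choose $R_1,\dots,R_n$ in this way, with $n=\lfloor k/2\rfloor$, taking U at step t to be the part of F orthogonal to $a_{R_1},\dots,a_{R_{t-1}}$.

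Let x be a standard Gaussian vector in F, and give $z_i$ the possibly negative mass $(1+x_i/2)/k$. Given the earlier answers, the answer to $R_t$ is Gaussian with standard deviation at least $c'k^{-1/p}$, where $c'=c'(d)>0$. Take the largest q for which this is at least $100\varepsilon$. Then $k=\Theta(\varepsilon^{-p})$, which is at most $\varepsilon^{-2}$ for small ε.

Each prediction is within ε with conditional probability at most $1/100$. So at least $n/2$ predictions are within ε with probability at most $2^n100^{-n/2}=5^{-n}$.

Now condition on $\|x\|_\infty\le2$, which makes the masses a probability distribution. By the inequality of Šidák (1967), this event has probability at least $\prod_i\Pr[|x_i|\le2]\ge e^{-k/20}$. Under the conditioned law, the learner makes more than $n/2$ mistakes with probability at least $1-5^{-n}e^{k/20}$. This is at least $1/2$ for $k\ge4$. ∎

## C PROOF OF PROPOSITION 2.6

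We use a tree of Hedge learners, as in Cesa-Bianchi et al. (2017). Let $J=\lceil\log(4/\varepsilon)\rceil$. For $0\le j\le J$, let $\mathcal C_j$ be a set of distributions on S that approximates every distribution on S within $2^{-j}$ on all halfspaces. By (2) and Lemma 4.4 we may take $|\mathcal C_0|=1$ and $\log|\mathcal C_j|=O(2^{jp}+2^j\log|S|)$.

Attach each member of $\mathcal C_j$ to a member of $\mathcal C_{j-1}$ within $2^{1-j}$, and discard nodes with no descendant at level J. Leaves below a common node at level $j-1$ then differ by at most $2^{3-j}$.

Use the convex loss $\max\{0,|\nu(R_t)-s_t|-\varepsilon/2\}$. Some leaf has loss zero in every round.

Each leaf holds its own distribution. A node at level $j-1$ holds the Hedge mixture of its children's distributions, with rate $\eta_j=\max\{1/J,(J-j+1)^{-2}\}$. It feeds Hedge the children's losses, minus their minimum, divided by $2^{3-j}$. These values lie in $[0,1]$.

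Hedge with rate η on K experts has loss at most $(\eta L^*+\ln K)/(1-e^{-\eta})$, where $L^*$ is the loss of any expert (Freund & Schapire, 1997). Since $\eta/(1-e^{-\eta})\le1+\eta$, the cumulative losses of a node and any child satisfy
$$L_{\rm node}\le(1+\eta_j)\big(L_{\rm child}+2^{3-j}\eta_j^{-1}\ln|\mathcal C_j|\big).$$
We have $\sum_j\eta_j<3$. Following the path from the zero-loss leaf, the root has total loss
$$O\Big(\sum_{j=1}^J\big(2^{j(p-1)}+\log|S|\big)\min\{J,(J-j+1)^2\}\Big)=O(\varepsilon^{1-p}+J^2\log|S|).$$
Each mistake contributes at least $\varepsilon/2$ to this loss. ∎

## D PROOF OF PROPOSITION 2.7

Every nonempty prefix has selectivity 1. If DUSS estimates it as $q<1-\varepsilon$, it multiplies the weights in the prefix by $1+\chi$ until the estimate reaches $1-\varepsilon$. Here $\chi=\varepsilon^2/(4-2\varepsilon)\in[\varepsilon^2/4,\varepsilon^2/3]$.

Such updates never lower the estimate of any prefix, so revisiting the window changes nothing. They also keep the normalized weight a of the point 1 the largest. Initially $a=1/u$.

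While $a\le\varepsilon^3/8$, ask the longest prefix whose estimate q is below $1-\varepsilon$. This is a mistake, and $q\ge1-\varepsilon-a$. One update raises the estimate by
$$\frac{\chi q(1-q)}{1+\chi q}\ge\frac{\varepsilon^3}8,$$
so exactly one update occurs. It multiplies a by
$$\frac{1+\chi}{1+\chi q}\le1+\chi(1-q)\le1+\varepsilon^3.$$
Hence the process lasts at least $\varepsilon^{-3}\ln(\varepsilon^3u/8)$ rounds. DUSS resets only after $16\varepsilon^{-3}\ln u$ updates, so no reset occurs during these rounds. ∎
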